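# Multiscale Snake: One-Dimensional Solvers Reach Nearly Linear Work on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation and Laplacian regularized problems can be solved in linear time on a path. The Snake algorithm of Salim, Bianchi and Hachem applies these solvers along random simple paths of a general graph, but it may process quadratically many edges. We show that one-dimensional steps can do nearly as well on every graph as on a path. Each connected graph with $n$ nodes and $m$ edges carries a law on simple paths and circulations with the following property. Taut-string steps along the sampled paths, together with scalar steps along the circulations, compute the total variation proximity operator to relative accuracy $\varepsilon$ after processing $\varepsilon^{-2}m\,\mathrm{polylog}(n/\varepsilon)$ edges. Neither the law nor the bound depends on the data or on the regularization strength, and the same law handles all convex Lipschitz penalties on the differences. For the Laplacian regularization, the bound is $m\,\mathrm{polylog}(n)\log(1/\varepsilon)$. The path lengths are heavy-tailed, and we show that any single length scale can cost $n^{5/3}$. The optimal worst-case cost of randomized path averaging is found to be $\Theta(n\log^2 n)$.

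## I. Introduction

Trend filtering [2], semi-supervised learning [3] and signal restoration lead to the following problem. Let $G=(V,E)$ be a connected simple graph with $n\ge 3$ nodes and $m$ edges. Orient the edges arbitrarily, and set $\nabla x(e)=x(u)-x(v)$ for $e=(u,v)$. One seeks a minimizer of $F+R$, where $F$ is a smooth convex data term and
$$R(x)=\sum_{e\in E}\phi_e(\nabla x(e)).$$
Throughout, $\phi_e:\mathbb R\to[0,\infty)$ is convex and $\phi_e(0)=0$. The main cases are the total variation (TV), $\phi_e(t)=\lambda|t|$, and the Laplacian regularization, $\phi_e(t)=\lambda t^2/2$.

The Forward-Backward algorithm reduces this problem to computing $x_\star=\mathrm{prox}_R(y)$, the minimizer of
$$P(x)=\tfrac12\|x-y\|^2+R(x).\tag{1}$$
We write $P_\star=P(x_\star)$, and note that $P_\star\le\frac12\|y-\bar y\|^2$, where $\bar y$ is the mean of $y$. On a path (a 1D-graph), Problem (1) is solved in linear time for TV [4], [5] and for the Laplacian, whatever the value of $\lambda$.

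Snake [1] carries these solvers over to general graphs. It draws a random walk of length $L$, cuts it into simple paths, and performs a 1D proximal step on each. Its authors prove almost sure convergence. They ask for a finer analysis leading to the best $L$, and for a constant step version. Behind these questions lies a more basic one: *can 1D steps solve (1) on every graph at nearly the cost of a 1D problem of the same size?*

We measure the cost by the **work**, the expected total length of the paths and circulations that are processed. The work of Snake can be $\Omega(n^2)$ for every $L$ (Prop. 11). Our main result, Th. 6, shows that the answer is nevertheless positive. With one stored number per edge and a sampling law that depends only on $G$, the accuracy $\mathbb E\|x-x_\star\|^2\le\varepsilon P_\star$ is reached with work
$$\varepsilon^{-2}m\,\mathrm{polylog}(n/\varepsilon)\ \text{ for TV},\qquad m\,\mathrm{polylog}(n)\log(2/\varepsilon)\ \text{ for the Laplacian}.$$
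These bounds involve neither $\lambda$, nor the diameter, nor the degrees, nor a spectral gap.

We now review the closest work, starting with TV. On a grid, one can alternate between rows and columns [6], [7]. General graphs have been decomposed into trails [8] or forests [9]. Rates are known for block methods on such decompositions [10], [11] and for stochastic proximal methods [12]. To our knowledge, the resulting number of passes over a general graph always grows polynomially with $n$ or $\lambda$. A single depth-first path gives a fast estimator [13], but it does not solve (1).

For the Laplacian, Kelner *et al.* [14] obtain a nearly linear solver by pushing flow around random cycles. Their cycles can be long, and a data structure avoids traversing them. The extension to $p$-norm flows in [15] changes the sampling law at every step. Its iteration bound is exponential in $p$, whereas TV corresponds to $p=\infty$. The case $\lambda=\infty$ is the path averaging of Bénézit *et al.* [16], who obtain linear work on grids and random geometric graphs.

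Our results concern the power of 1D steps chosen independently of the data. They do not improve the best sequential running times, which come from global methods: nearly linear time is known for Laplacian systems [17] and minimum-cost flow [19], and almost linear time for convex flows [18]. Unlike the law of Snake, our laws also need preprocessing, once per graph. This takes nearly linear time for the Laplacian and polynomial time for TV.

## II. Outline of the Method and Organization

Snake writes the regularizer as an expectation over paths. We work instead with the dual of (1), whose variable is a flow, and we write *every flow* as an expectation of 1D flows. These 1D flows must have small amplitude and small divergence. Sec. III shows that such a representation yields a convergence rate. In the smooth case, this is the stable splitting argument for randomized subspace correction [20]. In the nonsmooth case, we add an exponential penalty on the flow, as in maximum flow algorithms [21], [22].

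The representation is built in Sec. IV. An oblivious routing in the sense of Räcke [23] first writes a flow as a sum of circulations and of constant flows along simple paths. The circulations are short on average, but the paths can be very long.

The key step deals with these long paths. A constant flow along a path is a sum of logarithmically many piecewise linear flows. The one of length $\ell$ has squared divergence $O(1/\ell)$, so it need only be sampled at rate $1/\ell$. Each length scale then has the same cost, however long the path is. Additional sampling keeps the amplitudes small, and its cost is controlled by the routing.

Sec. V identifies the steps with the usual 1D solvers. Sec. VI gives applications, including a Laplacian result that uses simple paths only, and lower bounds. The rates are proven in Sec. VII, and the routings are constructed in the Appendix.

## III. A General Randomized Block Algorithm

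*Notations.* A flow is a vector $f\in\mathbb R^E$, and $\operatorname{div}=\nabla^{\mathsf T}$. Indicator vectors are written $\mathbf 1_S$, and $\|\cdot\|$ is the Euclidean norm. Running times count operations on real numbers.

### A. Problem and General Algorithm

The dual of (1) is the minimization of
$$D(f)=\tfrac12\|y-\operatorname{div}f\|^2+\sum_e\phi_e^*(f(e)),$$
where $\phi_e^*$ is the Fenchel conjugate. Let $f_\star$ be a minimizer and $\Gamma(f)=D(f)-D(f_\star)$. The primal point attached to $f$ is $x=y-\operatorname{div}f$. By Fenchel duality,
$$x_\star=y-\operatorname{div}f_\star,\qquad\Gamma(0)=P_\star,\qquad \tfrac12\|x-x_\star\|^2\le\Gamma(f).\tag{2}$$

A **block** $b$ has a space of flows $X_b$, a norm on this space, a length $|b|$, and a vector $c_b\in\mathbb R^E$. There are two kinds.

- A **simple path** $Q$. Here $X_b$ consists of the flows supported by $Q$, $\|u\|_b=\|u\|_\infty$, $|b|$ is the number of edges, and $c_b=\mathbf 1_Q$.
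- A **loop**, meaning a nonzero integer flow $Z$ with $\operatorname{div}Z=0$. Here $X_b=\mathbb RZ$, $\|tZ\|_b=|t|$, $|b|=\|Z\|_1$, and $c_b(e)=Z(e)^2$.

In both cases $u(e)^2\le c_b(e)\|u\|_b^2$ for $u\in X_b$.

A **law** is a finite family of blocks, with repetitions allowed, having rates $p_b>0$ and weights $w_b\in[0,1]$. Put
$$N=\sum_bp_b,\qquad W=\sum_bp_b|b|.$$
Both algorithms below start from $f_0=0$ and draw independent blocks with probabilities $p_b/N$. The work of $k$ iterations is $kW/N$. We write $x_k=y-\operatorname{div}f_k$.

**Algorithm 1.** Replace $f$ by the minimizer of $D$ over $f+X_b$.

The second algorithm is meant for $\lambda$-Lipschitz penalties. Let $\rho=\max y-\min y$, assumed positive. Given $\varepsilon\in(0,1]$, $M\ge1$, and the constant $B$ of Ass. 2 below, set
$$\Lambda=2\ln\frac{160m^2M}{\varepsilon},\quad\sigma=\frac{\varepsilon\lambda}{10\Lambda},\quad\delta=\frac{\rho}{mM},\quad r=\frac{\sigma^2}{16\lambda B}.$$
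Define
$$\omega(t)=\sqrt{t^2+\delta^2},\qquad\Theta(t)=t\operatorname{arsinh}(t/\delta)-\omega(t)+\delta.$$
The function $\Theta$ is the hyperbolic entropy of [24]. A tilde marks the objects obtained by replacing $\phi_e$ with $\tilde\phi_e=\phi_e+\sigma\Theta$. As $\tilde\phi_e$ is strictly convex and superlinear, $\tilde\phi_e^*$ is finite and differentiable. Its derivative $z_e(s)$ is the unique $z$ such that
$$s\in\partial\phi_e(z)+\sigma\operatorname{arsinh}(z/\delta).\tag{3}$$
Thus $\tilde D'(f)=z(f)-\nabla x$, where $z(f)=(z_e(f(e)))_{e\in E}$.

**Algorithm 2.** Compute
$$u\in\arg\min\left\{\langle\tilde D'(f),u\rangle+\tfrac12\|\operatorname{div}u\|^2:\ u\in X_b,\ \|u\|_b\le rw_b\right\}.\tag{4}$$
Replace $f$ by $f+u$ unless this increases $\tilde D$.

### B. Convergence rates

**Assumption 1.** There is $A\ge1$ such that every flow $\Delta$ can be written as $\Delta=\sum_bp_bu_b$, with $u_b\in X_b$ and

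1. $\sum_bp_b\|\operatorname{div}u_b\|^2\le\|\operatorname{div}\Delta\|^2$,
2. $\sum_bp_b\|u_b\|^2\le A\|\Delta\|^2$,
3. $\|u_b\|_b\le w_b\|\Delta\|_\infty$ for every $b$.

**Assumption 2.** We have $N\ge1$, and there is $B\ge1$ such that $\sum_bp_bw_b^2c_b(e)\le B$ and $\max_bc_b(e)\le B^2$ for every $e$.

The next two results are proven in Sec. VII.

**Theorem 1.** *Let Ass. 1 hold. Suppose that each $\phi_e$ is $\lambda$-strongly convex and has a $K\lambda$-Lipschitz derivative. Then Algorithm 1 satisfies*
$$\mathbb E\,\Gamma(f_k)\le e^{-k/(AKN)}P_\star.$$

**Theorem 2.** *Let Ass. 1 and 2 hold, and let each $\phi_e$ be $\lambda$-Lipschitz. For every $k\ge6400\,BN\Lambda^3/\varepsilon^2$, Algorithm 2 satisfies*
$$\mathbb E\|x_k-x_\star\|^2\le\varepsilon\lambda\left(\|\nabla x_\star\|_1+\rho/M\right).\tag{5}$$

## IV. The Multiscale Snake Algorithm

### A. Routings

For an oriented simple path $\pi$, let $\chi_\pi$ be the unit flow along $\pi$. For $S\subset V$, let $\partial S$ be the set of edges with exactly one end in $S$.

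A **routing of depth $h$** is a finite family of *links* $a=(S_a,\pi_a)$. Here $S_a$ is a nonempty set of nodes, and $\pi_a$ is an oriented simple path with at least one edge. Each node must belong to at most $h$ of the sets $S_a$, and for some node $o$,
$$\sum_{a:\,v\in S_a}\operatorname{div}\chi_{\pi_a}=\mathbf 1_v-\mathbf 1_o\qquad\text{for all }v\in V.\tag{6}$$
In words, $S_a$ is the set of nodes that use $\pi_a$ on their way to $o$.

For a random routing taking finitely many values, define the stretch and the congestion by
$$\alpha=\max_e\mathbb E\Big[1+\sum_{a:\,e\in\partial S_a}|\pi_a|\Big],\qquad\beta=\max_e\mathbb E\Big[1+\sum_{a:\,e\in\pi_a}|\partial S_a|\Big].$$

The following statement adapts known constructions. It is proven in the Appendix.

**Proposition 3.** *Every connected graph has:*

1. *a random routing of depth $O(\log n)$ with $\beta=O(\log n)$, computable in expected polynomial time;*
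2. *a random routing of depth $O(\log n)$ with $\alpha=O(\log^3n)$, which can be set up with high probability in time $m\,\mathrm{polylog}(n)$.*

### B. Splitting a Path into Pieces

Let $J=\lceil2\log_2n\rceil$. For a simple path $\pi$ with $s\ge1$ edges, let $j_*$ be the largest integer with $2^{j_*}\le(s+1)/2$. The **pieces** of $\pi$ are $\pi$ itself and its initial and terminal subpaths with $2^j$ nodes, for $1\le j\le j_*$.

**Lemma 4.** *The path $\pi$ has at most $J$ pieces, of total length at most $3|\pi|$. Moreover, $\chi_\pi=\sum_Q\eta_Q$, where the sum is over the pieces, $\eta_Q$ is supported by $Q$, and*
$$\|\eta_Q\|_\infty\le1,\qquad\|\operatorname{div}\eta_Q\|^2\le8/|Q|.$$

*Proof.* There are $1+2j_*\le J$ pieces. Their total length is at most $s+2(2^{j_*+1}-2)\le3s$.

Number the edges of $\pi$ from $1$ to $s$. Let $\theta_j$ be the flow along $\pi$ given by
$$\theta_j(i)=\min\{1,\ 2^{-j}i,\ 2^{-j}(s+1-i)\}.$$
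Then
$$\chi_\pi=\theta_0=\theta_{j_*}+\sum_{j=1}^{j_*}(\theta_{j-1}-\theta_j).$$
The difference $\theta_{j-1}-\theta_j$ consists of two disjoint tents of height $1/2$, carried by the two pieces with $2^j$ nodes. Each tent has divergence $\pm2^{-j}$ at these nodes, hence squared divergence $2^{-j}$. Finally, take $\eta_\pi=\theta_{j_*}$, whose squared divergence is $2^{1-j_*}<8/(s+1)$. ∎

**Example.** For $s=7$, the five flows are $\frac14(1,2,3,4,3,2,1)$, then $\frac14(1,2,1,0,0,0,0)$ and $\frac12(1,0,0,0,0,0,0)$, and the mirror images of the last two.

### C. Writing a Flow as an Expectation

Given a routing, set for each edge $e$
$$Z_e=\mathbf 1_e-\sum_a\nabla\mathbf 1_{S_a}(e)\,\chi_{\pi_a}.$$
By (6), $\operatorname{div}Z_e=0$. At most $2h$ terms of the sum are nonzero, so $\|Z_e\|_\infty\le3h$.

A random routing defines a law as follows. Each of its values, taken with probability $q$, contributes:

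- every nonzero $Z_e$, as a loop with rate $q$ and weight $1$;
- every piece $Q$ of every $\pi_a$, as a path with rate $q\nu_{a,Q}$ and weight $|\partial S_a|/\nu_{a,Q}$, where
$$\nu_{a,Q}=|\partial S_a|+8hJ\,\frac{|S_a|}{|Q|}.\tag{7}$$

**Proposition 5.** *This law satisfies Ass. 1 and 2 with $A=6h\alpha$ and $B=(3h+J)\beta$. Moreover,*
$$W\le4m\min(\alpha,\beta)+8h^2J^2n.$$

*Proof.* Given $\Delta$, let $t_a=\langle\nabla\mathbf 1_{S_a},\Delta\rangle=\langle\mathbf 1_{S_a},\operatorname{div}\Delta\rangle$. For every value of the routing,
$$\Delta=\sum_e\Delta(e)Z_e+\sum_at_a\chi_{\pi_a}.$$
Take $u_b=\Delta(e)Z_e$ for a loop, and $u_b=t_a\eta_Q/\nu_{a,Q}$ for a piece. Then $\Delta=\sum_bp_bu_b$ by Lem. 4. The two expressions of $t_a$ give
$$t_a^2\le|S_a|\sum_{v\in S_a}(\operatorname{div}\Delta(v))^2,\qquad t_a^2\le|\partial S_a|\sum_{e\in\partial S_a}\Delta(e)^2.\tag{8}$$

Loops have no divergence. By Lem. 4, the second term of (7) and the first bound of (8),
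$$\sum_bp_b\|\operatorname{div}u_b\|^2\le\mathbb E\sum_{a,Q}\frac{8t_a^2}{|Q|\nu_{a,Q}}\le\mathbb E\sum_a\frac{t_a^2}{h|S_a|}\le\|\operatorname{div}\Delta\|^2.$$
Next, $\mathbb E\|Z_e\|^2\le3h\,\mathbb E\|Z_e\|_1\le3h\alpha$. The first term of (7) and the second bound of (8) give
$$\sum_bp_b\|u_b\|^2\le3h\alpha\|\Delta\|^2+\mathbb E\sum_a3|\pi_a|\sum_{e\in\partial S_a}\Delta(e)^2\le6h\alpha\|\Delta\|^2.$$
The third condition of Ass. 1 follows from $|t_a|\le|\partial S_a|\,\|\Delta\|_\infty$.

For Ass. 2, fix an edge $e$. The loops contribute
$$\mathbb E\sum_{e'}Z_{e'}(e)^2\le3h\,\mathbb E\sum_{e'}|Z_{e'}(e)|\le3h\beta.$$
The pieces contribute at most $J\beta$, since $\nu_{a,Q}w_b^2\le|\partial S_a|$. Also $c_b(e)\le9h^2\le B^2$. By (6), every routing has a link with $\partial S_a\ne\emptyset$, so $N\ge1$.

Finally, let $I=m+\mathbb E\sum_a|\partial S_a||\pi_a|$. Counting this sum in two ways gives $I\le m\min(\alpha,\beta)$. The loops contribute at most $I$ to $W$, and the first term of (7) at most $3I$. The second term contributes at most $8hJ^2\,\mathbb E\sum_a|S_a|\le8h^2J^2n$. ∎

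### D. Main Algorithm

Multiscale Snake is Algorithm 1 or 2, run with the law of Sec. IV-C.

**Theorem 6.** *Every connected graph $G$ has two laws, depending only on $G$, with the following properties for all $y$, $\lambda>0$ and $\varepsilon\in(0,1]$.*

1. *Let the $\phi_e$ be arbitrary $\lambda$-Lipschitz penalties, and let $M\ge1$. With the first law, Algorithm 2 reaches (5) with work*
$$O\big(\varepsilon^{-2}\,m\log^6n\,\log^3(nM/\varepsilon)\big).$$
*This law is computable in expected polynomial time.*

2. *Let the $\phi_e$ be as in Th. 1. With the second law, Algorithm 1 reaches $\mathbb E\|x_k-x_\star\|^2\le2\,\mathbb E\Gamma(f_k)\le\varepsilon P_\star$ with work*
$$O\big(K\,m\log^8n\,\log(2/\varepsilon)\big).$$
*The setup of this law succeeds with high probability. For the Laplacian regularization, the expected running time, including setup and sampling, is $m\,\mathrm{polylog}(n)\log(2/\varepsilon)$.*

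*Proof.* Apply Prop. 5 to the two routings of Prop. 3. In both cases $W=O(m\log^4n)$.

The first routing gives $B=O(\log^2n)$, and Th. 2 requires work $O(BW\Lambda^3/\varepsilon^2)$. The second gives $A=O(\log^4n)$, and Th. 1 requires work $O(AKW\log(2/\varepsilon))$.

For the Laplacian, a step takes time $O(|b|)$ by Sec. V. Appendix C shows that $\lceil N\rceil$ blocks of the second law can be sampled in expected time $m\,\mathrm{polylog}(n)$. ∎

**Remark.** In part 1, the penalties may be asymmetric and may differ from edge to edge. Huber and one-sided hinge penalties are examples. We have not optimized the powers of the logarithms.

## V. Block Steps over 1D-graphs

Let $R_Q$ and $\mathrm{TV}_Q$ be the regularizer and the unweighted total variation restricted to a path $Q$. A flow on $Q$ is recovered from its divergence by partial sums, so it suffices to describe the update of $x$.

### A. Exact steps

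On a path, the problem solved by Algorithm 1 is the dual of (1) on $Q$, with data $x+\operatorname{div}(f\mathbf 1_Q)$. Hence
$$x\leftarrow\mathrm{prox}_{R_Q}\big(x+\operatorname{div}(f\mathbf 1_Q)\big).$$
For the Laplacian, this is a tridiagonal system. On a loop the problem is scalar, and for the Laplacian it reads $f\leftarrow f-\langle f,Z\rangle Z/\|Z\|^2$.

### B. Taut-string steps

Choose $\zeta$ on the nodes of $Q$ such that $\nabla\zeta=z(f)$ along $Q$. Up to a constant, the objective in (4) is $\frac12\|x-\zeta-\operatorname{div}u\|^2$. On the nodes of $Q$, the proposed update is therefore
$$x\leftarrow\zeta+\mathrm{prox}_{rw_b\mathrm{TV}_Q}(x-\zeta).$$
This is one call to the 1D TV solver, *whatever the penalties are*. On a loop, $u=-r\operatorname{sign}\langle z(f),Z\rangle\,Z$. The acceptance test involves only the block.

For TV, (3) gives
$$z_e(s)=\delta\operatorname{sign}(s)\sinh\big((|s|-\lambda)_+/\sigma\big).$$
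As long as $|f|\le\lambda$ on $Q$, the proposal is thus the 1D proximal step of Snake, with a step size that does not decrease over time.

## VI. Examples

### A. Trend Filtering

**Corollary 7.** *For TV with any $\lambda>0$, Multiscale Snake reaches $\mathbb E\|x_k-x_\star\|^2\le\varepsilon P_\star$ with work $O(\varepsilon^{-2}m\log^6n\,\log^3(n/\varepsilon))$.*

*Proof.* On a spanning tree, $y-\bar y$ is the divergence of a flow bounded by $n\rho$. Hence $x_\star=\bar y$ for all $\lambda\ge n\rho$, and we may replace $\lambda$ by $\min(\lambda,n\rho)$.

Some edge has $|\nabla y(e)|\ge\rho/n$. Put a flow of size $t=\lambda/(2n^2)\le\rho/(2n)$ on this edge, with the sign of $\nabla y(e)$. By (2),
$$P_\star\ge t\rho/n-t^2\ge\lambda\rho/(4n^3).$$
Also $\lambda\|\nabla x_\star\|_1\le P_\star$. Apply Th. 6 with $M=4n^3$ and accuracy $\varepsilon/2$. ∎

**Remark.** This covers general smooth convex data terms, for TV and for the Laplacian. Run Forward-Backward with a step for which the gradient map is nonexpansive, and compute each proximity operator as above. Let $Y$ bound the norms of the proximal inputs along the exact trajectory, and let $d_k$ be the root mean square distance to that trajectory. Since $P_\star\le\|y\|^2$, we have $d_{k+1}\le d_k+\sqrt\varepsilon(d_k+Y)$. Hence $d_k\le((1+\sqrt\varepsilon)^k-1)Y$, with no further dependence on the graph.

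### B. Laplacian Regularization with Simple Paths Only

Loops can be dispensed with, at the price of a sublinear rate.

**Theorem 8.** *Consider the Laplacian regularization. For every $G$ and $\lambda>0$, there is a law on simple paths, independent of $y$, with the following property. The average $\hat x_k$ of the iterates $x_0,\dots,x_{k-1}$ of Algorithm 1 reaches $\mathbb E\|\hat x_k-x_\star\|^2\le\varepsilon P_\star$ with work $O(\varepsilon^{-1}m\log^3n)$.*

*Proof.* Let $g=D'(f)=f/\lambda-\nabla x$, and let $d_Q$ be the decrease of $D$ produced by the path $Q$. It suffices to find a law with $W=O(m\log^3n)$ such that
$$\|x-x_\star\|^2\le24\sum_Qp_Qd_Q\quad\text{for all }f.\tag{9}$$
Indeed, summing over the iterations and using convexity gives $\mathbb E\|\hat x_k-x_\star\|^2\le24NP_\star/k$.

If $\lambda<1$, take each single edge with rate $1$. Then $d_e=g(e)^2/(4+2/\lambda)\ge\lambda g(e)^2/6$. Strong convexity gives $\Gamma(f)\le\lambda\|g\|^2/2$, and (9) follows from (2).

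Let now $\lambda\ge1$. Set
$$\mathcal L=\operatorname{div}\nabla,\qquad\kappa_v=(I+\lambda\mathcal L)^{-1}\mathbf 1_v,\qquad j_v=\lambda\nabla\kappa_v.$$
Since $\lambda\operatorname{div}g=(I+\lambda\mathcal L)(x_\star-x)$, we have
$$(x_\star-x)(v)=\langle j_v,g\rangle.\tag{10}$$
The vector $\kappa_v$ is a probability vector. The flow $j_v$ is a gradient, hence acyclic, and $\operatorname{div}j_v=\mathbf 1_v-\kappa_v$. It therefore decomposes along simple paths as $j_v=\sum_\pi\mu_\pi\chi_\pi$, with
$$\mu_\pi>0,\qquad\sum_\pi\mu_\pi\le1,\qquad\sum_\pi\mu_\pi|\pi|=\|j_v\|_1.$$
Cut each $\pi$ into at most $1+|\pi|/\sqrt\lambda$ segments of length at most $\lceil\sqrt\lambda\rceil$, and apply Lem. 4 to each segment. This gives
$$j_v=\sum_Q\mu_{v,Q}\eta_Q,\qquad N_v:=\sum_Q\mu_{v,Q}\le J\big(1+\|j_v\|_1/\sqrt\lambda\big).$$
Give each of these pieces the rate $N_v\mu_{v,Q}/|Q|$, so that $W=\sum_vN_v^2$.

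As $|Q|^2\le4\lambda$, a line search along $\eta_Q$ shows that
$$d_Q\ge\frac{\langle g,\eta_Q\rangle^2}{2(\|\operatorname{div}\eta_Q\|^2+\|\eta_Q\|^2/\lambda)}\ge\frac{|Q|}{24}\langle g,\eta_Q\rangle^2.$$
By (10) and the Cauchy–Schwarz inequality, $(x_\star-x)(v)^2\le N_v\sum_Q\mu_{v,Q}\langle g,\eta_Q\rangle^2$. Summing over $v$ proves (9).

To bound $W$, we use the entropy method for heat kernels; see [25], and [26], [27] for related bounds on electrical flows. Let $H_t=e^{-t\lambda\mathcal L}\mathbf 1_v$, so that $\kappa_v=\int_0^\infty e^{-t}H_t\,dt$. The entropy of $H_t$ increases from $0$ to $\ln n$, with derivative $\lambda\langle\nabla H_t,\nabla\ln H_t\rangle$. The inequality $(a-b)^2\le\frac{a+b}2(a-b)\ln(a/b)$ and Cauchy–Schwarz give
$$\|j_v\|_1^2\le\lambda^2\int_0^\infty\langle\nabla H_t,\nabla\ln H_t\rangle\,dt\int_0^\infty e^{-t}\sum_u\frac{\deg u}2H_t(u)\,dt=\frac{\lambda\ln n}2\sum_u\deg(u)\,\kappa_v(u).$$
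By symmetry, $\sum_v\kappa_v(u)=1$. Hence $\sum_v\|j_v\|_1^2\le\lambda m\ln n$, and $W\le2J^2(n+m\ln n)$. ∎

### C. Path Averaging

For $\lambda=\infty$, we set $\phi_e^*=0$. Algorithm 1 then replaces $x$ by its mean along the sampled path, and $\Gamma=\frac12\|x-\bar y\|^2$. Let $V_Q(x)$ be the sum, over the nodes of $Q$, of the squared deviations of $x$ from its mean on $Q$.

**Theorem 9.** *On any connected graph, join each node $v\neq o$ to a fixed node $o$ by a simple path, and give each piece $Q$ of each of these paths the rate $1/|Q|$. Path averaging then reaches $\mathbb E\|x_k-\bar y\|^2\le\varepsilon\|y-\bar y\|^2$ with work $O(n\log^2n\,\log(2/\varepsilon))$.*

*Proof.* Each $\operatorname{div}\eta_Q$ has sum zero. Lem. 4 thus gives
$$(x(v)-x(o))^2=\Big(\sum_Q\langle x,\operatorname{div}\eta_Q\rangle\Big)^2\le8J\sum_Q\frac{V_Q(x)}{|Q|},$$
where $Q$ runs over the pieces of the path of $v$. Summing over $v$ yields $\|x-\bar y\|^2\le8J\sum_Qp_QV_Q(x)$. A step on $Q$ decreases $\|x-\bar y\|^2$ by $V_Q(x)$. The expected contraction factor is therefore at most $1-1/(8JN)$, while $W\le nJ$. ∎

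### D. Hard Instances and the Choice of the Length

The *halving work* of Algorithm 1 is the work needed to reach $\mathbb E\Gamma(f_k)\le P_\star/2$ for the worst $y$. The *double broom* is the path $0,\dots,s$ with $s$ leaves attached to each end, where $s$ is a power of two. It has $n=3s+1$ nodes. Below, $c>0$ is an absolute constant.

**Theorem 10.** *Consider the Laplacian regularization on the double broom, with $n^2\le\lambda\le\infty$.*

1. *Every law has halving work at least $cn\log^2n$.*
2. *If all path lengths lie in $[L,L']$, the halving work is at least $cn\max\{L,(n/L')^2\}$. This is $\Omega(n^{5/3})$ when $L'\le2L$.*

*Furthermore:*

3. *There are graphs of maximum degree $3$, with penalties $\phi_e(t)=\lambda_et^2/2$, on which every law has halving work at least $cn^{5/3}$.*

Thus Th. 9 is optimal in $n$, and no single length scale gives nearly linear work. Part 3 shows that the dependence on $K$ in Th. 6 cannot be removed.

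*Proof.* In all three cases, $2\Gamma(f)$ is a squared Hilbert norm of $f-f_\star$. A step multiplies this error by $I-\Pi_b$, where $\Pi_b$ is the orthogonal projection onto $X_b$. The mean error after $k$ steps is $-(I-\mathbb E\Pi_b)^kf_\star$.

Let $d_b$ be the decrease of $D$ produced by $b$ at $f=0$. Apply Jensen's inequality to the squared norm, and then to the spectral measure of $\mathbb E\Pi_b$. This gives
$$\mathbb E\Gamma(f_k)\ge(1-\mathbb Ed_b/P_\star)^{2k}P_\star.$$
The halving work is therefore at least
$$\frac{P_\star\,\mathbb E|b|}{4\,\mathbb Ed_b}.\tag{11}$$
For a loop, $d_b=0$, because $D'(0)=-\nabla y$. For a path, $d_Q$ is the minimum of (1) restricted to $Q$. In particular, $d_Q\le V_Q(y)/2$.

*Parts 1 and 2.* Since $\|x-\bar x\|^2\le n^2\|\nabla x\|^2$, we have $P_\star\ge\|y-\bar y\|^2/4$. For an integer $1\le a\le s$, let $y_a(i)=(1-i/a)_+$ on the central path, and give each leaf the value of its neighbor. This function is $1/a$-Lipschitz, and a simple path contains at most two leaves. Hence, for $|Q|=\ell$,
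$$V_Q(y_a)\le3\min\{\ell^3/a^2,\ a\}.$$
As $\|y_a-\bar y_a\|^2\ge s/2$, part 2 follows from (11) with $y=y_1$ and $y=y_s$.

For part 1, take $y=\sum_{j=0}^{\log_2s}y_{2^j}$. Then $\|y-\bar y\|^2\ge\frac s2\log_2^2s$. Since $\sqrt{V_Q}$ is a seminorm,
$$\sqrt{V_Q(y)}\le\sqrt3\sum_j\min\{\ell^{3/2}2^{-j},2^{j/2}\}=O(\sqrt\ell),$$
and (11) applies again.

*Part 3.* Take $q\ge2$ paths with $3q^2$ nodes each, called hubs, with $\lambda_e=q^6$. Match the last $q^2$ nodes of hub $i$ to the first $q^2$ nodes of hub $i+1$, with $\lambda_e=q^2$. Then $n=3q^3$. Set $y=i/q$ on hub $i$.

Given $x$, let $\mathcal E=\sum_e\lambda_e\nabla x(e)^2$. The squared oscillations of $x$ on the hubs add up to at most $3\mathcal E/q^4$. The smallest squared differences across the matchings add up to at most $\mathcal E/q^4$. By Cauchy–Schwarz, the squared oscillation of $x$ on $V$ is at most $8\mathcal E/q^3$. Thus $\|x-\bar x\|^2\le24\mathcal E$, which implies $P_\star=\Omega(\|y-\bar y\|^2)=\Omega(n)$.

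Follow a simple path $Q$ of length $\ell$, and cut it each time the current segment is about to enter a third hub. A segment ended by a cut has crossed the middle third of a hub, so there are at most $\ell/q^2$ cuts. On each segment, let $x$ equal the value of $y$ at its first node. Then $|x-y|\le1/q$, and $x$ changes only at the cuts, by at most $2/q$. Hence
$$d_Q\le\frac{\ell+1}{2q^2}+\frac{2\ell}{q^2}\le\frac{3\ell}{q^2}.$$
By (11), the halving work is $\Omega(nq^2)$. ∎

We finally return to the original algorithm.

**Proposition 11.** *Let $G$ be the path $1,\dots,n$ with $n$ even, and let $y$ equal $-1$ on its first half and $1$ on its second half. Take TV or the Laplacian with $\lambda$ large enough. Run Snake [1] on (1) from $y$, with any $L$ and any step sizes for which a gradient step is a convex combination of $x$ and $y$. Then $\Omega(n^2)$ walk steps are needed to reach $\mathbb E\|x-x_\star\|^2\le\|y\|^2/4$.*

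*Proof.* Let $\mu(x)=\sum_i(i-\frac{n+1}2)x(i)$. Then $\mu(y)=n^2/4$ and $|\mu(x)|\le n^{3/2}\|x\|/\sqrt{12}$. For large $\lambda$ we have $\|x_\star\|\le\|y\|/10$, so the stated accuracy forces $\mathbb E\mu(x)\le n^2/5$.

The iterates stay in $[-1,1]^V$, and gradient steps do not increase $|\mu(x)-\mu(y)|$. A proximal step on a path of length $\ell$ preserves the sum of $x$, so it changes $\mu$ by at most $\ell(\ell+1)$.

This quantity is twice the number of pairs $t\le t'$ of walk steps in that path. Two steps $t\le t'$ belong to the same simple path with probability at most $2^{-(t'-t)}$. After $k$ walk steps, we thus have $\mathbb E|\mu(x)-\mu(y)|\le4k$. ∎

## VII. Proofs of Th. 1 and Th. 2

In both proofs, $f$ is the current flow, $f^+$ is the next one, and $\mathbb E_f$ is the expectation given $f$.

### A. Proof of Th. 1

Each $\phi_e^*$ is $1/(K\lambda)$-strongly convex and has a $1/\lambda$-Lipschitz derivative. With $\Delta=f_\star-f$, strong convexity gives
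$$-\langle D'(f),\Delta\rangle\ge\Gamma(f)+\tfrac12\|\operatorname{div}\Delta\|^2+\frac{\|\Delta\|^2}{2K\lambda}.$$
Decompose $\Delta$ by Ass. 1, and let $\tau=1/(AK)\le1$. The step on $b$ is at least as good as the increment $\tau u_b$. Therefore
$$N\,\mathbb E_f[\Gamma(f^+)-\Gamma(f)]\le\tau\langle D'(f),\Delta\rangle+\frac{\tau^2}2\Big(\|\operatorname{div}\Delta\|^2+\frac A\lambda\|\Delta\|^2\Big)\le-\tau\Gamma(f).$$
Iterate this inequality and use (2). ∎

### B. Proof of Th. 2

We start with a scalar lemma.

**Lemma 12.** *Let $\psi=\tilde\phi_e^*$, $z=z_e(s)$ and $z'=z_e(s')$. Then, for $|u|\le\sigma$,*
$$\psi(s+u)\le\psi(s)+zu+\omega(z)u^2/\sigma,\tag{12}$$
*and*
$$\psi(s)-\psi(s')-z'(s-s')\ge\sigma\big(\omega(z)/2-\omega(z')\big).\tag{13}$$

*Proof.* Write $z=\delta\sinh\theta$, so that $\omega(z)=\delta\cosh\theta$. By (3) and the monotonicity of $\partial\phi_e$, $\theta$ is a $1/\sigma$-Lipschitz function of $s$. For $|v|\le1$,
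$$|\sinh(\theta+v)-\sinh\theta|\le(e^{|v|}-1)\cosh\theta\le2|v|\cosh\theta.$$
Hence $|z_e(s+u)-z|\le2\omega(z)|u|/\sigma$, and integration gives (12).

The left side of (13) equals $\tilde\phi_e(z')-\tilde\phi_e(z)-s(z'-z)$. Write $z'=\delta\sinh\theta'$ and $v=\theta-\theta'$. By (3) and the convexity of $\phi_e$, this quantity is at least
$$\sigma\big[\Theta(z')-\Theta(z)-\theta\cdot(z'-z)\big]=\frac{\sigma\delta}2\Big[e^{\theta'}(e^v-1-v)+e^{-\theta'}(e^{-v}-1+v)\Big].$$
The inequality $e^t-1-t\ge e^t/2-1$ now gives (13). ∎

Let $\tilde x$ and $\tilde f$ minimize $\tilde P$ and $\tilde D$, so that $z(\tilde f)=\nabla\tilde x$. Put
$$T=\|\nabla x_\star\|_1+\rho/M,\qquad U(f)=\sum_e\omega\big(z_e(f(e))\big).$$
Since $\tilde D'(\tilde f)=0$, the gap $\tilde\Gamma(f)$ is at least the sum of the left sides of (13), taken at $s=f(e)$ and $s'=\tilde f(e)$. Thus
$$U(f)\le2U(\tilde f)+2\tilde\Gamma(f)/\sigma.\tag{14}$$

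*Step 1: the bias.* Clipping $x$ to $[\min y,\max y]$ increases neither $P$ nor $\tilde P$. Hence $\nabla x_\star$ and $\nabla\tilde x$ are bounded by $\rho$. For $|t|\le\rho$, we have $0\le\Theta(t)\le|t|\operatorname{arsinh}(mM)\le\Lambda|t|$. Adding the strong convexity inequalities of $P$ and $\tilde P$ at their minimizers gives
$$\|\tilde x-x_\star\|^2+\sigma\sum_e\Theta(\nabla\tilde x(e))\le\sigma\sum_e\Theta(\nabla x_\star(e))\le\sigma\Lambda\|\nabla x_\star\|_1.$$
Moreover $\omega\le\Theta+\delta$, because $2\cosh\theta-\theta\sinh\theta\le2$. It follows that
$$\|\tilde x-x_\star\|^2\le\sigma\Lambda T,\qquad U(\tilde f)\le\Lambda T.\tag{15}$$

*Step 2: the flows stay bounded.* By the acceptance test, every iterate satisfies
$$\tilde\Gamma(f)\le\tilde\Gamma(0)\le\tilde P(y)\le m\rho(\lambda+\sigma\Lambda)\le2\lambda m\rho.\tag{16}$$
Since $U(\tilde f)\le2m\rho$ and $\sigma\le\lambda$, (14) yields $U(f)\le8\lambda m\rho/\sigma$. Each coordinate $z$ of $z(f)$ therefore satisfies
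$$|\operatorname{arsinh}(z/\delta)|\le\ln\frac{2U(f)}\delta\le\ln\frac{160m^2M\Lambda}\varepsilon=\frac\Lambda2+\ln\Lambda\le\Lambda.$$
By (3), $\|f\|_\infty\le\lambda+\sigma\Lambda\le2\lambda$. The same bound holds for $\tilde f$. Hence $\Delta=\tilde f-f$ satisfies $\|\Delta\|_\infty\le4\lambda$.

*Step 3: descent.* Let
$$\tau=\frac r{4\lambda}=\frac{\varepsilon^2}{6400B\Lambda^2}\le1,$$
and decompose $\Delta$ by Ass. 1. By Step 2, $\tau u_b$ is admissible in (4).

The actual solution $u$ of (4) satisfies $u(e)^2\le r^2w_b^2c_b(e)\le r^2B^2\le\sigma^2$. By (12) and the minimality of $u$,
$$\tilde D(f+u)-\tilde D(f)\le\tau\langle\tilde D'(f),u_b\rangle+\frac{\tau^2}2\|\operatorname{div}u_b\|^2+\frac{r^2w_b^2}\sigma\sum_ec_b(e)\,\omega\big(z_e(f(e))\big).$$
The same bound holds with $f^+$ in place of $f+u$, since $\tilde D(f^+)\le\tilde D(f+u)$. By convexity of the $\tilde\phi_e^*$,
$$-\langle\tilde D'(f),\Delta\rangle\ge\tilde\Gamma(f)+\tfrac12\|\operatorname{div}\Delta\|^2.$$
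Sum the former bound with the rates $p_b$, using Ass. 1 and 2. As $r^2B/\sigma=\tau\sigma/4$, we obtain with (14)
$$N\,\mathbb E_f[\tilde\Gamma(f^+)-\tilde\Gamma(f)]\le-\tau\tilde\Gamma(f)+\frac{\tau\sigma}4U(f)\le-\frac\tau2\big(\tilde\Gamma(f)-\sigma U(\tilde f)\big).$$

*Step 4: conclusion.* For $k\ge N\Lambda/\tau$, iterating and using (15) and (16) gives
$$\mathbb E\tilde\Gamma(f_k)\le\sigma\Lambda T+2\lambda m\rho\,e^{-\Lambda/2}\le2\sigma\Lambda T.$$
By (2), $\mathbb E\|x_k-\tilde x\|^2\le4\sigma\Lambda T$. With (15) and Minkowski's inequality, $\mathbb E\|x_k-x_\star\|^2\le9\sigma\Lambda T\le\varepsilon\lambda T$. ∎

## VIII. Conclusion

On every unweighted graph, 1D steps drawn from a fixed law solve the TV and Laplacian proximal problems with nearly linear work. The length of the paths should be random, with the work spread over all dyadic scales. Two questions remain open. The first is whether the TV law can be sampled after nearly linear preprocessing. The second is whether loops can be avoided for TV, as they can for the Laplacian.

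## Appendix: Proofs for Sec. IV

### A. Proof of Prop. 3, part 1

This is Räcke's argument [23]. We use the theorem of Fakcharoenphol, Rao and Talwar [28] in the following form. Let $d$ be a metric on $V$ with nonzero distances in $[1,2m]$. One can sample in polynomial time nested partitions $\mathcal P_0,\dots,\mathcal P_h$, with $h=O(\log n)$, going from the singletons to $\{V\}$. The parts of $\mathcal P_i$ have diameter at most $2^i$, and
$$\mathbb E\sum_i2^i\,\mathbf 1\{\mathcal P_i\text{ separates }u,v\}=O(\log n)\,d(u,v).$$

Let $\mu$ be a probability vector on $E$. Apply the theorem to the shortest-path metric of the lengths $\ell(e)=1+m\mu(e)$, whose sum is $2m$. Choose a representative in each part. To each $S\in\mathcal P_i$ with $i<h$, attach a shortest path from its representative to that of its parent, unless the two coincide. This is a routing of depth $h$.

Let $\mathrm{load}(e)=\sum_{a:\,e\in\pi_a}|\partial S_a|$. An edge cut by $\mathcal P_i$ lies on two boundaries at that level, and the attached paths have length at most $2^{i+1}$. Hence
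$$m\,\mathbb E\langle\mu,\mathrm{load}\rangle\le\mathbb E\sum_a|\partial S_a|\,\ell(\pi_a)=O(m\log n).$$
By Markov's inequality, an expected constant number of trials produces a routing with $\langle\mu,\mathrm{load}\rangle\le C\log n$.

All loads are at most $T=2hm$. For $t=1,\dots,T$, choose the $t$-th routing in this way, with
$$\mu(e)\propto\exp\Big(\sum_{s<t}\mathrm{load}_s(e)/T\Big).$$
Since $e^a\le1+2a$ on $[0,1]$, the sum of these exponentials grows by a factor at most $1+2C\log n/T$ per round. It starts at $m$. The uniform mixture of the $T$ routings therefore has $\beta\le1+\ln m+2C\log n$. ∎

### B. Proof of Prop. 3, part 2

The construction follows the $\ell_1$-oblivious routing of [31], with the correlated sampling of [32]. We use the following property of exponential-shift clustering [29], [30]. For any integer $R\ge1$, one can sample in time $O(m\log n)$ a partition of $V$ into clusters with rooted spanning trees. With high probability, the trees have depth $O(R\log n)$. Any given ball of radius $R$ lies in one cluster with probability at least $3/4$.

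Let $h=\lceil\log_2n\rceil$. For each $R=2^i$ with $1\le i<h$, fix $O(\log n)$ independent partitions. With high probability, all the depth bounds hold, and every ball of radius $R$ lies in one cluster for at least half of the partitions at that scale. We work on this event.

Let $C_t(v)$ be the cluster of $v$ in the $t$-th partition at scale $R$, and set
$$d_t(v)=\min\{R,\ \mathrm{dist}(v,V\setminus C_t(v))-1\}.$$
This function vanishes at both ends of a cut edge, and changes by at most $1$ along any edge. For each $v$, it equals $R$ for at least half of the indices $t$.

Draw a sequence of independent pairs $(t,\xi)$, shared by all nodes, with $t$ a uniform index and $\xi$ uniform on $(0,R)$. A node $v$ accepts the first pair with $\xi<d_t(v)$, and its landmark $o_i(v)$ is the root of $C_t(v)$.

Let $u,v$ be adjacent. A pair is acceptable to exactly one of them with probability at most $1/R$, and to at least one with probability at least $1/2$. If both accept it, their landmarks agree. Hence
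$$\mathbb P\big(o_i(u)\ne o_i(v)\big)\le2^{1-i}.\tag{17}$$
Set $o_0(v)=v$ and $o_h(v)=o$ for a fixed node $o$. Then (17) holds for $0\le i\le h$.

For each $1\le i\le h$ and each pair $p\ne p'$, the set $\{v:o_{i-1}(v)=p,\ o_i(v)=p'\}$ defines a link when it is nonempty. In that case $\mathrm{dist}(p,p')\le C2^i\log n$. Take the smallest power of two $R\ge C2^i\log n$, and the first partition at scale $R$ in which the ball of radius $R$ around $p$ lies in one cluster. The path of the link is the path from $p$ to $p'$ in the tree of that cluster. If $R\ge2^h$, use a fixed spanning tree instead. This path has length $O(2^i\log^2n)$ and depends only on $(i,p,p')$.

Equation (6) holds by telescoping. An edge lies on the boundary of at most two links of level $i$, and only if the landmarks of its ends differ at level $i-1$ or $i$. By (17),
$$\alpha\le1+\sum_{i=1}^hO(2^{-i})\,O(2^i\log^2n)=O(\log^3n).\qquad∎$$

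### C. Sampling the second law

Create the following slots, $N'=O(m\log^4n)$ in total:

- for each edge $e$, one slot for $Z_e$;
- for each edge $e$, $2hJ$ slots, which list the pieces of the links with $e\in\partial S_a$;
- for each node $v$, $8hJ$ copies of $hJ$ slots, which list the pieces of the links with $v\in S_a$.

Choose a uniform slot and a fresh routing. Discard the proposal if the slot is vacant or its loop is zero. In the third case, keep the piece $Q$ only with probability $1/|Q|$. By (7), each block is produced with probability $p_b/N'$. Hence $\lceil N\rceil$ blocks require $O(N')$ proposals in expectation.

A proposal needs the landmarks of at most two nodes, which take expected time $O(h)$. With ancestor tables for the trees, the length of a link and any specified node on it are found in polylogarithmic time. A piece is listed only once it is kept, and a loop costs $\alpha\,\mathrm{polylog}(n)$ in expectation. Algorithm 1 does not use the weights. The total expected time is $(N'+W)\,\mathrm{polylog}(n)=m\,\mathrm{polylog}(n)$. ∎
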